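# Simultaneous Graph Clustering and Column Subset Selection, with a Sublogarithmic Approximation for Unique Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph clustering asks for a partition with a small cut. Column subset selection asks for a few columns that approximate a matrix. We show that both goals can be met at once. Take a matrix with $N$ columns, a weighted graph on these columns, and any $r$ between an absolute constant and $N$. We compute in polynomial time a partition in which the columns of each cluster lie within distance $\delta$ of an $r$-dimensional subspace. The cut is at most $O(\sqrt{q\log 2q})/\delta$ times the total weighted length of the edges, where $q=\log N/\log r$. The factor $\sqrt q$ is necessary.

Our main application is to unique games with $n$ vertices and explicitly listed permutations over an alphabet of any size. If the best labeling violates a fraction $\epsilon$ of the constraints, our randomized polynomial time algorithm violates a fraction $O\big((\log n\log\log n)^{1/4}\min\{\sqrt\epsilon,\ \epsilon\sqrt{\log n}\}\big)$. This improves the $O(\log n)$ approximation of Gupta and Talwar to $\log^{3/4+o(1)}n$. It also extends the range in which almost all constraints can be efficiently satisfied, from $\epsilon=o(1/\log n)$ to $\epsilon=o(1/\sqrt{\log n\log\log n})$.

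## Introduction

### The Graph Clustering Problem

Let $G$ be an undirected graph with edge weights $w_{ab}\ge0$. For disjoint node sets $S,T$, let $w(S,T)$ be the weight between them. Let $C(S)$ be the weight of the edges leaving $S$. The cut of a partition $A=\{A_1,A_2,\dots\}$ is
$$\mathrm{Cut}(A)=\tfrac12\sum_t C(A_t).$$

### The Column Subset Selection (CSS) Problem

For a matrix $Z$ and a selection $Z_S$ of its columns, the error criterion is
$$\mathrm{ApproxErr}(Z,Z_S)=\tfrac12\min_B\|Z-Z_SB\|_F^2 .$$
Wan et al. (2024) showed that spectral clustering is CSS on the normalized edge matrix of a graph. We study a matrix whose columns $z_a$ are attached to the *nodes* of a graph. We ask how much of the graph must be cut so that CSS has a small error on every cluster. The cut is compared with
$$\mathrm{Len}(G,Z)=\sum_{a<b}w_{ab}\|z_a-z_b\|.$$

### The Unique Games (UG) Problem

A unique game (Khot 2002) has $n$ vertices, an alphabet $[k]$, and edges with nonnegative weights $w_e$ that sum to 1. Parallel edges are allowed. Each edge $e=(u,v)$, $u\ne v$, has a permutation $\sigma_e$ of $[k]$, given as a table. A labeling satisfies $e$ if $\sigma_e$ maps the label of $u$ to the label of $v$. Let $\epsilon$ be the smallest violated weight of any labeling.

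The following bounds on the violated weight are achieved in polynomial time. Throughout, $n\ge16$ and
$$\gamma=(\ln n\,\ln\ln n)^{1/4}.$$

| Algorithm | Violated weight |
|---|---|
| Trevisan (2008) | $O(\sqrt{\epsilon\log n})$ |
| Gupta and Talwar (2006) | $O(\epsilon\log n)$ |
| Charikar, Makarychev, and Makarychev (2006) | $O(\sqrt{\epsilon\log k})$ |
| Chlamtac, Makarychev, and Makarychev (2006) | $O(\epsilon\sqrt{\log n\log k})$ |
| **Theorem 2, for every $k$** | $O(\gamma\sqrt\epsilon)$ and $O(\gamma\,\epsilon\sqrt{\log n})$ |

Table 1: Guarantees for general unique games.

For $k\ge n^{\Omega(1)}$ the earlier bounds are all trivial once $\epsilon\gg1/\log n$. In the other direction, a recent preprint proves the Unique Games Conjecture, which gives NP-hardness for every fixed $\epsilon$ (OpenAI 2026). The remaining question is how fast $\epsilon$ must vanish for the problem to become easy.

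Our main tool is a clustering algorithm whose clusters all have low approximate rank (Theorem 1). We then prove two further results:

1. The factor $\sqrt{\log k}$ in both alphabet-dependent bounds of Table 1 can be replaced by $\gamma$ (Theorem 2). As far as we know, this is the first polynomial time $o(\log n)$ approximation of the violated weight that holds for all alphabets.
2. The cut in Theorem 1 is optimal up to a factor $O(\sqrt{\log 2q})$ (Theorem 3).

The closest earlier work is by Arora, Barak, and Steurer (2015). They show that many small Laplacian eigenvalues imply a small set with a small cut. They apply this recursively to reach parts with few small eigenvalues, and solve each part in subexponential time. We use their small set argument, and replace the recursion by a single potential function. Guruswami and Sinop (2011) and Arora, Ge, and Sinop (2013) used CSS to round semidefinite programs under spectral or expansion assumptions. We make no such assumption.

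As is customary, we treat eigendecompositions and convex programs as exactly solvable in polynomial time. We do not optimize the exponent of the running time.

## Simultaneous Clustering and CSS

**Theorem 1.** There is an absolute constant $r_0$ with the following property. Let $Z$ have at most $N$ columns, and let $G$ be a weighted graph on these columns. Let $\delta>0$, let $r$ be an integer with $r_0\le r\le N$, and set $q=\ln N/\ln r$. A deterministic polynomial time algorithm computes a partition $A$ such that:

(a). The columns of each cluster $A_t$ are all within distance $\delta$ of a subspace $Y_t$ of dimension at most $r$.

(b). The submatrix of each cluster $A_t$ has a selection of at most $2r$ columns with $\mathrm{ApproxErr}\le\delta^2|A_t|$.

(c). $\mathrm{Cut}(A)\le O(\sqrt{q\log 2q})\cdot\mathrm{Len}(G,Z)/\delta$.

As in Wan et al. (2024), we normalize the Laplacian by arbitrary node masses. Let $R$ be a set of nodes with masses $p_a>0$ and symmetric conductances $c_{ab}\ge0$. For a scalar or vector valued function $h$ on $R$, define
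$$\mathcal E(h)=\sum_{a<b}c_{ab}\|h_a-h_b\|^2,\qquad \|h\|_p^2=\sum_ap_a\|h_a\|^2,\qquad \mathrm{Ray}(h)=\frac{\mathcal E(h)}{\|h\|_p^2}.$$
Let $L$ be the Laplacian of $c$ on $R$, and set $\Delta=\mathsf{diag}(p)^{-1}L$. This operator is self-adjoint in the $p$-weighted inner product, and its quadratic form is $\mathcal E$.

We call the system *adapted* to $(G,Z)$ if there are symmetric lengths $\ell_{ab}>0$ with
$$\ell_{ab}\ge\|z_a-z_b\|,\qquad c_{ab}=w_{ab}/\ell_{ab},\qquad p_a\ge\sum_{b\in R}w_{ab}\ell_{ab}.\tag{1}$$
An adapted system stays adapted when restricted to a subset.

The next lemma collects standard facts. Part (a) is Cheeger rounding. Part (c) is the argument of Arora, Barak, and Steurer (2015), in the continuous time form of O'Donnell and Witmer (2012).

**Lemma 1.**

(a). In an adapted system, every nonzero $h\ge0$ has a nonempty level set $S\subseteq\operatorname{supp}h$ with $w(S,R\setminus S)\le\sqrt{2\,\mathrm{Ray}(h)}\;p(S)$.

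(b). If $\Delta$ has $s$ eigenvalues that are at most $\lambda>0$, then some subspace $Y$ of dimension at most $s$ satisfies $\sum_ap_a\operatorname{dist}(z_a,Y)^2\le\mathcal E(z)/\lambda$.

(c). For a node $a$, set $g^t=e^{-t\Delta}(\mathbf 1_a/p_a)$ and $\psi_a(t)=\ln\|g^t\|_p^2$. Then $\psi_a(0)=\ln(1/p_a)$, $\psi_a$ is nonincreasing, and
$$\sum_ap_ae^{\psi_a(t)}=\mathsf{Trace}[e^{-2t\Delta}].$$
For $0\le t'<t$, the function $h=(g^t-e^{\psi_a(t)}/4)_+$ is nonzero, and
$$p(\operatorname{supp}h)\le4e^{-\psi_a(t)},\qquad \mathrm{Ray}(h)\le\frac{\psi_a(t')-\psi_a(t)}{t-t'}.$$

**Proof:** (a). Integrate over the level sets $\{h^2>\theta\}$. Their masses integrate to $\|h\|_p^2$. By Cauchy–Schwarz and (1), their cuts integrate to
$$\sum_{a<b} w_{ab}|h_a^2-h_b^2|\le\sqrt{\mathcal E(h)}\sqrt{\sum_{a<b} w_{ab}\ell_{ab}(h_a+h_b)^2}\le\sqrt{2\mathcal E(h)}\,\|h\|_p .$$

(b). Expand $z_a=\sum_i\phi_i(a)b_i$ in orthonormal eigenfunctions $\phi_i$ with eigenvalues $\lambda_i$. Let $Y$ be spanned by the $b_i$ with $\lambda_i\le\lambda$. The error is at most $\sum_{\lambda_i>\lambda}\|b_i\|^2$, while $\mathcal E(z)=\sum_i\lambda_i\|b_i\|^2$.

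(c). The trace formula uses the orthonormal basis $\mathbf 1_a/\sqrt{p_a}$. The function $\psi_a$ is the logarithm of a nonnegative combination of exponentials, so it is convex. Its derivative is $-2\,\mathrm{Ray}(g^t)$.

We have $g^t\ge0$ and $\sum_bp_bg^t_b=1$, so Markov's inequality bounds the support. The pointwise inequality $(g-\tau)_+^2\ge g^2-2\tau g$ gives $\|h\|_p^2\ge\|g^t\|_p^2/2$. Also $\mathcal E(h)\le\mathcal E(g^t)$. Hence $\mathrm{Ray}(h)\le-\psi_a'(t)$, and convexity completes the proof. □

**Proof of Theorem 1:** Scale $Z$ so that $\delta=1$. Since $r_0$ is a large constant, both $r$ and $N$ are large.

*Preprocessing.* Remove all edges of length greater than 1. Their weight is at most $\mathrm{Len}(G,Z)$. Treat each remaining connected component separately. Its columns have diameter at most $N-1$. If its total length is zero, its columns are equal and it forms one cluster. Otherwise scale its weights so that its total length is 1.

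For every pair $a\neq b$ in the component, replace $w_{ab}$ by $\min\{w_{ab},N\}+N^{-3}$. Then set
$$\ell_{ab}=\|z_a-z_b\|+N^{-3},\qquad c_{ab}=w_{ab}/\ell_{ab},\qquad p_a=\sum_bw_{ab}\ell_{ab}.$$
This system is adapted, and $\sum_{a<b}w_{ab}\ell_{ab}\le2$. It satisfies
$$N^{-4}\le c_{ab}\le2N^4,\qquad p_a\ge N^{-6},\qquad \sum_ap_a\le4.\tag{2}$$
Set $J=\lceil\log_2(50q)\rceil$, $T=(\ln r)/8$ and $\beta=2J/T$, so that $\beta\ln N=16Jq$.

We will show how to find, in any nonempty subset $R$ of the component, a nonempty set $S$ that satisfies (a) and
$$w(S,R\setminus S)\le6\sqrt{Jq}\;p(S).\tag{3}$$
Removing such sets one after another gives a partition with cut at most $24\sqrt{Jq}$ in the modified weights. This is less than $N$, so no edge whose weight was capped is cut. Parts (a) and (c) then follow.

*The potential.* Fix $R$. For a positive probability vector $\rho$ on $R$, put $U_a=\beta\ln(1/\rho_a)\ge0$ and
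$$\mu(\rho)=\min_{\|f\|_p=1}\Big[\mathcal E(f)+\sum_ap_aU_af_a^2\Big]\ \ge0.\tag{4}$$
This is the smallest eigenvalue of $\Delta+\mathsf{diag}(U)$. By Perron–Frobenius we may take the minimizer $f$ to be positive.

Define the *tilted system* by the masses $\nu_a=p_af_a^2$, which sum to 1, and the conductances $c_{ab}f_af_b$. Write $\mathcal E^f$, $\mathrm{Ray}^f$ and $\Delta^f$ for its quantities. For any scalar function $h$,
$$(f_ah_a-f_bh_b)^2=(f_a-f_b)(f_ah_a^2-f_bh_b^2)+f_af_b(h_a-h_b)^2 .$$
Multiply by $c_{ab}$, sum, and use the eigenvalue equation of $f$. This gives
$$\frac{\mathcal E(fh)+\sum_ap_aU_af_a^2h_a^2}{\|fh\|_p^2}=\mu(\rho)+\mathrm{Ray}^f(h).\tag{5}$$
Identity (5) is the classical ground state transform (see Davies and Simon 1984). Minimizing (4) over $\rho$ gives a logarithmic Sobolev functional of the kind studied by Rothaus (1981). We do not need its global minimum.

---

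**Algorithm 1: Finding one cluster**

**Input:** A set $R$, with the system above. **Output:** A cluster $S\subseteq R$.

1. Let $\rho$ be uniform on $R$.
2. Compute the minimizer $f$ of (4) and the tilted system.
3. If $\rho_a>2\nu_a$ for some $a$, replace $\rho$ by $\nu$ and go to 2.
4. If $\Delta^f$ has more than $r$ eigenvalues that are at most 2, compute the set $B$ in (6) below. Replace each $\rho_a$ by $\dfrac{\rho_a\mathbf 1_B(a)}{2\rho(B)}+\dfrac1{2|R|}$ and go to 2.
5. Compute $Y$ from Lemma 1(b) in the tilted system, with $\lambda=2$. Set $h_a=(1-\operatorname{dist}(z_a,Y))_+$. Return the level set of $fh$ given by Lemma 1(a) in the original system.

---

*An invariant.* We claim that $\rho_a,\nu_a\ge N^{-25}$ throughout. Suppose that this holds for $\rho$. Then $U_a\le400Jq\le N$. Since $\mu\ge0$, the eigenvalue equation gives
$$f_a\Big(\sum_bc_{ab}+p_aU_a\Big)\ge\sum_bc_{ab}f_b .$$
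By (2), $f_a\ge(\max f)/(3N^9)$ and $\max f\ge1/2$. Therefore $\nu_a\ge N^{-24}/36\ge N^{-25}$. The bound on $\rho$ holds initially, and Steps 3 and 4 preserve it.

*Step 3 decreases $\mu$.* Use the same $f$ in (4) for the new vector $\nu$. By Pinsker's inequality,
$$\mu(\nu)\le\mu(\rho)-\beta\sum_a\nu_a\ln(\nu_a/\rho_a)\le\mu(\rho)-\beta N^{-50}.$$

*Step 4 decreases $\mu$.* Here $\mathsf{Trace}[e^{-2T\Delta^f}]\ge re^{-4T}=\sqrt r$. Apply Lemma 1(c) to the tilted system. Some node $a$ has $\psi_a(T)\ge\frac12\ln r$, while $\psi_a(0)\le25\ln N$. Thus $\psi_a(0)/\psi_a(T)\le50q\le2^J$.

Among the times $t_j=jT/J$, $j=0,\dots,J$, there are therefore two consecutive ones with $\psi_a(t_{j-1})\le2\psi_a(t_j)$. Put $\psi=\psi_a(t_j)\ge\frac12\ln r$. Lemma 1(c) gives a function $h$ whose support $B$ satisfies
$$\nu(B)\le4e^{-\psi},\qquad \mathrm{Ray}^f(h)\le\psi J/T=\beta\psi/2.\tag{6}$$
Step 3 did not apply, so $\rho(B)\le8e^{-\psi}$. The new vector $\rho'$ is at least $e^\psi\rho/16$ on $B$. Hence $U$ drops by at least $\beta(\psi-\ln16)$ on $B$. Use $fh$ as a test function for $\rho'$. By (5),
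$$\mu(\rho')\le\mu(\rho)+\beta\psi/2-\beta(\psi-\ln16)\le\mu(\rho)-\beta .$$

Initially $\mu\le\beta\ln N$, as a constant test function shows. Since $\mu\ge0$, the algorithm reaches Step 5 after at most $N^{50}\ln N$ updates. At that point $\mu\le16Jq$.

*Step 5 gives the cluster.* By (1) and $f_af_b\le(f_a^2+f_b^2)/2$, we have $\mathcal E^f(z)\le1/2$. So $\dim Y\le r$ and $\sum_a\nu_a\operatorname{dist}(z_a,Y)^2\le1/4$. The triangle inequality gives $\|h\|_\nu\ge1/2$. Also $\mathcal E^f(h)\le\mathcal E^f(z)\le1/2$. By (5) and $U\ge0$,
$$\mathrm{Ray}(fh)\le16Jq+2 .$$
Lemma 1(a) now gives (3). Every node in the support of $fh$ has its column within distance 1 of $Y$, as (a) requires.

Finally, Guruswami and Sinop (2012) show that for every $s\ge r$, one can efficiently select $s$ columns whose squared Frobenius error is at most $(s+1)/(s+1-r)$ times that of the best rank $r$ approximation. Taking $s=2r$, or all columns of a smaller cluster, gives (b) from (a). □

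## Approximation of Unique Games

**Theorem 2.** Consider a unique game with $n$ vertices, any alphabet size $k$, and minimum violated weight $\epsilon$. A randomized algorithm, running in expected time polynomial in the size of the game, computes a labeling with violated weight
$$O\big(\gamma\cdot\min\{\sqrt\epsilon,\ \epsilon\sqrt{\log n}\}\big).$$

The semidefinite relaxation assigns orthogonal vectors to the labels of a vertex. A cluster of approximate rank $r$ contains only $O(r)$ mutually orthogonal unit vectors. Theorem 1 therefore reduces the effective alphabet from $k$ to $O(r)$.

Two lemmas prepare its input. The first shortens the edges. The second removes the dependence of $N$ on $k$. In both, $W$ is a set of nodes divided into at most $n$ groups. Distinct nodes of one group are *siblings*. Each node has a unit vector $x_a$, and siblings have orthogonal vectors. Consequently,
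$$\sum_{a\in W}x_ax_a^T\preceq nI.\tag{7}$$

Lemma 2 plays the role of the structure theorem of Arora, Rao, and Vazirani (2009), which also compares Gaussian maxima over growing balls. The point $z_a$ is an average of the classical Steiner points of these balls.

**Lemma 2.** Let $d$ be a pseudometric on $W$ with $\|x_a-x_b\|^2\le d(a,b)$. There are vectors $z_a$ such that, for all $a,b$,
$$\|z_a-x_a\|\le1/8,\qquad \|z_a-z_b\|\le O(\sqrt{\log n})\,d(a,b).$$

**Proof:** Let $g$ be a standard Gaussian vector and let $s=1/64$. Define
$$M_a(t)=\max_{b:\,d(a,b)\le t}\langle g,x_b\rangle,\qquad H_a=\frac1s\int_0^sM_a(t)\,dt,\qquad z_a=\mathbb E[gH_a].$$
Gaussian integration by parts gives $z_a=\mathbb E[\nabla_gH_a]$. This is a convex combination of vectors $x_b$ with $d(a,b)\le s$. Hence $\|z_a-x_a\|\le\sqrt s=1/8$ and $\|z_a\|\le1$. The second claim follows at once when $d(a,b)>s$.

Suppose that $\eta=d(a,b)\le s$. Then $M_a(t)\le M_b(t+\eta)$, so
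$$H_a-H_b\le\frac1s\Big(\int_s^{s+\eta}M_b-\int_0^\eta M_b\Big)\le\frac\eta s\big(M_b(2s)-M_b(0)\big).$$
The same bound holds with $a$ and $b$ exchanged. Siblings are at distance at least 2, so a ball of radius $2s$ has at most $n$ nodes. The largest absolute value of $n$ standard Gaussian variables has second moment $O(\log n)$. Thus $\mathbb E(H_a-H_b)^2=O(\eta^2\log n)$. For every unit vector $y$, Cauchy–Schwarz gives
$$\langle y,z_a-z_b\rangle=\mathbb E[\langle y,g\rangle(H_a-H_b)]=O(\eta\sqrt{\log n}).\qquad\square$$

**Lemma 3.** Suppose that $\|z_a-x_a\|\le1/8$ for all $a$. Let $G$ be a weighted graph on $W$, and let $\Lambda>0$ be an upper bound on $\mathrm{Len}(G,Z)$. In polynomial time we can partition $W$, with cut $O(\Lambda)$, into a set $W_0$ of at most $|W|/(4n)$ nodes and clusters of $O(n^8)$ nodes each.

**Proof:** Choose positive lengths $\ell_{ab}\ge\|z_a-z_b\|$ with $\sum_{a<b} w_{ab}\ell_{ab}\le2\Lambda$. Use the adapted system with $p_a=\Lambda/|W|+\sum_bw_{ab}\ell_{ab}$. Its total mass is at most $5\Lambda$.

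Put $\kappa=20n^2$, and call $a$ *heavy* if $p_a>\kappa\Lambda/|W|$. There are at most $|W|/(4n^2)$ heavy nodes. Let $W_0$ consist of the nodes whose column is within distance $\theta$ of the column of a heavy node. By averaging over $\theta\in[0,1/4]$, we can choose $\theta$ with $C(W_0)\le4\Lambda$. Columns of siblings are at distance at least $\sqrt2-1/4>1$. So each heavy node contributes at most $n$ nodes, and $|W_0|\le|W|/(4n)$.

Now restrict the system to any nonempty $R\subseteq W\setminus W_0$. Its masses differ by a factor of at most $\kappa$, and $\mathcal E(z)\le p(R)/2$. Let $s$ be the number of eigenvalues of $\Delta$ that are at most 32, and take $Y$ from Lemma 1(b). The $p$-weighted root mean square distance to $Y$ is at most $1/8$ for the $z_a$, and hence at most $1/4$ for the $x_a$. Let $\Pi$ be the projection on $Y$. By (7),
$$p(R)/2\le\sum_{a\in R}p_a\|\Pi x_a\|^2\le ns\max_{a\in R}p_a .$$
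Therefore $s\ge|R|/K$, where $K=2n\kappa$.

At time $t=(\ln K)/64$ we get $\mathsf{Trace}[e^{-2t\Delta}]\ge|R|/K^2$. So some node has $p_ae^{\psi_a(t)}\ge K^{-2}$, that is, $\psi_a(0)-\psi_a(t)\le2\ln K$. Lemma 1(c) gives $h$ with $\mathrm{Ray}(h)\le128$ and $p(\operatorname{supp}h)\le4K^2p_a$.

By Lemma 1(a), there is a nonempty $S$ with $|S|\le4K^2\kappa=O(n^8)$ and $w(S,R\setminus S)\le16p(S)$. Removing such sets repeatedly costs at most $80\Lambda$. □

We also use the following known partition.

**Lemma 4.** For any finite set of vectors $z_a$ and any $r\ge1$, we can sample a partition in expected polynomial time with two properties. Each pair is separated with probability $O(\sqrt{\log 4r})\,\|z_a-z_b\|$. Each pair at distance at least 1 stays together with probability at most $1/(4r)$.

**Proof:** As in Lee, Oveis Gharan, and Trevisan (2014), we project and then partition. Let $\Gamma$ have $j=\lceil\ln4r\rceil$ rows of independent $\mathcal N(0,1/j)$ entries. For $y\neq0$ we have $\mathbb E\|\Gamma y\|\le\|y\|$, and the chi-square lower tail gives $\Pr[\|\Gamma y\|\le\|y\|/10]\le e^{-j}$.

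A finite set in $\mathbb R^j$ has an efficiently samplable partition into parts of diameter at most $1/10$ that separates points at distance $\eta$ with probability at most $40\sqrt j\,\eta$ (Charikar et al. 1998; see also Li 2026, Lemma 4.1). Apply it to the points $\Gamma z_a$. □

**Proof of Theorem 2:** The *label graph* has a node $(u,i)$ for each vertex $u$ and label $i$. For each edge $e=(u,v)$ and each $i$, it has an edge of weight $w_e$ between $(u,i)$ and $(v,\sigma_e(i))$. Nodes of the same vertex are siblings.

*The relaxation.* We use the standard semidefinite program (Chlamtac, Makarychev, and Makarychev 2006). It has a vector $\xi_a$ for each node. Write $y_a=\|\xi_a\|^2$ and $d_0(a,b)=\|\xi_a-\xi_b\|^2$. The constraints are:

- Siblings are orthogonal, and $\sum_iy_{(u,i)}=1$ for every $u$.
- Squared distances among the vectors $\xi_a$ and the origin satisfy the triangle inequality.

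The objective is to minimize $\sum_ew_e\epsilon_e$, where
$$\epsilon_e=\tfrac12\sum_id_0\big((u,i),(v,\sigma_e(i))\big).$$
A labeling gives a feasible solution, with one fixed unit vector on the chosen labels and zero elsewhere. So the optimum is at most $\epsilon$. The constraints imply $|y_a-y_b|\le d_0(a,b)$ and $\epsilon_e\le1$.

Let $\omega$ be either $\omega(t)=\sqrt t$ or $\omega(t)=t\sqrt{\ln n}$, and put $M=\sum_ew_e\omega(\epsilon_e)$. By concavity, $M\le\omega(\epsilon)$. We will compute a labeling with violated weight $O(\gamma M)$. Trying both choices of $\omega$ then proves the theorem.

If $M=0$, take a nonzero vector at one vertex of each connected component. The same vector occurs at exactly one label of every vertex of that component, and these labels satisfy all edges of positive weight. So assume $M>0$, and give each vertex the budget
$$m_u=M/n+\sum_{e\ni u}w_e\,\omega(\epsilon_e).$$
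Then $M/n\le m_u\le2M$ and $\sum_um_u=3M$. For a set $S$ of nodes, write $m(S)=\sum_{(u,i)\in S}m_u$.

---

**Algorithm 2: Labeling a unique game**

**Input:** The game, the vectors $\xi_a$, and $\omega$. **Output:** A labeling.

While the set $V'$ of unlabeled vertices is nonempty, work in the label graph of the game induced on $V'$:

1. Select a set $W$ of nodes with comparable norms, and compute columns $z_a$ for it.
2. Split $W$ by Lemma 3, and discard $W_0$.
3. Split each cluster by Theorem 1, with $\delta=3/8$ and $r=\max\{r_0,\lceil e^{\gamma^2}\rceil\}$.
4. Split each cluster by Lemma 4. Resample until some cluster $S$ satisfies (9).
5. Label every vertex that has exactly one node in $S$ by that node.

---

*Step 1.* For $\theta>0$, let $W_\theta=\{a:\theta\le y_a<2\theta\}$. A node $a$ belongs to $W_\theta$ exactly when $\theta\in(y_a/2,y_a]$. Hence
$$\int_0^\infty m(W_\theta)\,d\theta=\tfrac12\sum_{u\in V'}m_u .$$
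An edge $ab$ leaves $W_\theta$ on a set of $\theta$ of measure at most $\frac32|y_a-y_b|\le\frac32d_0(a,b)$.

Next integrate $\omega(d_0(a,b)/\theta)$ over the $\theta$ for which both ends lie in $W_\theta$. For the first choice of $\omega$ the result is at most $\sqrt{y_a\,d_0(a,b)}$. For the second it is at most $d_0(a,b)\sqrt{\ln n}$.

Sum over the $k$ copies of each game edge, using Cauchy–Schwarz for the first choice. In both cases,
$$\int_0^\infty\Big[C(W_\theta)+\sum_{ab\subseteq W_\theta}w_{ab}\,\omega\Big(\frac{d_0(a,b)}\theta\Big)\Big]d\theta\le5\sum_{e\subseteq V'}w_e\,\omega(\epsilon_e)\le\tfrac52\sum_{u\in V'}m_u .$$
So there is a $\theta$ for which $W=W_\theta$ is nonempty and, with $d=d_0/\theta$,
$$C(W)+\sum_{ab\subseteq W}w_{ab}\,\omega(d(a,b))\le5\,m(W).\tag{8}$$
It suffices to try the values $y_a$ and $y_a/2$ for $\theta$.

Put $x_a=\xi_a/\|\xi_a\|$ on $W$. Then $\|x_a-x_b\|^2\le d_0(a,b)/\sqrt{y_ay_b}\le d(a,b)$. By convex programming, compute columns $z_a$ that minimize the total weighted length of the edges inside $W$, subject to $\|z_a-x_a\|\le1/8$.

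For the first choice of $\omega$, compare with $z=x$. For the second, compare with Lemma 2. In both cases (8) bounds the total length by some $\Lambda=O(m(W))$.

*Step 2.* The cut is $O(\Lambda)$. The discarded set satisfies
$$m(W_0)\le2M\,|W|/(4n)\le m(W)/2 .$$

*Step 3.* We may take $N=O(n^8)$, so $q=O(\log n/\gamma^2)$ and $q\log2q=O(\gamma^2)$. The additional cut is $O(\gamma\Lambda)$.

In each resulting cluster, every $x_a$ is within distance $1/2$ of a subspace of dimension at most $r$. Its squared projection on that subspace is at least $3/4$. The squared projections of orthonormal vectors sum to at most $r$. So the cluster contains at most $2r$ nodes of any one vertex.

*Step 4.* The additional cut has expectation $O(\Lambda\sqrt{\log r})=O(\gamma\Lambda)$. Together with (8), this gives an absolute constant $c_1$ such that the final clusters satisfy
$$\mathbb E\sum_SC(S)\le c_1\gamma\,m(W).$$
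Let $S^*$ be the set of nodes of $S$ that have no sibling in $S$. By Lemma 4 and a union bound, each node of $W\setminus W_0$ lies in some $S^*$ with probability at least $1/2$. Therefore the random variable
$$\sum_S\Big(m(S^*)-\frac{C(S)}{8c_1\gamma}\Big)$$
has expectation at least $m(W)/8$. It never exceeds $m(W)$, so it is positive with probability at least $1/8$. When it is positive, some cluster satisfies
$$C(S)<8c_1\gamma\,m(S^*).\tag{9}$$
In particular, $S^*$ is nonempty.

*Step 5.* Let $S_u=\{i:(u,i)\in S\}$. Consider a game edge $e=(u,v)$ inside $V'$ with at least one end labeled in this round. If $\sigma_e(S_u)=S_v$, then both sets are singletons, both ends are labeled, and $e$ is satisfied. Otherwise $e$ contributes at least $w_e$ to $C(S)$.

Charge each violated edge to the first round that labels one of its ends. By (9), the charge of a round is at most $8c_1\gamma$ times the budget of the vertices that it labels. The total violated weight is thus at most $24c_1\gamma M$. There are at most $n$ rounds, and each takes expected polynomial time. □

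## A Lower Bound on the Cut

The factor $\sqrt q$ in Theorem 1 is needed even with unlimited running time.

**Theorem 3.** Let $N=2^D$ and $r=2^j$, where $j\ge1$ and $q=D/j\ge16$. There are $N$ unit columns and a graph on them such that every partition satisfying Theorem 1(a) with $\delta=1/2$ has $\mathrm{Cut}(A)\ge\sqrt q\cdot\mathrm{Len}(G,Z)/32$.

**Proof:** Let $G$ be the hypercube $\{\pm1\}^D$ with unit weights, and set
$$z_u=\binom Dj^{-1/2}\Big(\prod_{i\in I}u_i\Big)_{|I|=j}.$$
Every edge has length $2/\sqrt q$. We use two standard facts (O'Donnell 2014). A polynomial $F$ of degree $j$ satisfies $(\mathbb E|F|^s)^{2/s}\le(s-1)^j\,\mathbb EF^2$ for $s\ge2$. Every nonempty set satisfies $C(S)\ge|S|(D-\log_2|S|)$.

Suppose that $|S|\ge2^{15D/16}$. For a unit vector $y$, the polynomial $F(u)=\langle y,z_u\rangle$ has $\mathbb EF^2=\binom Dj^{-1}\le q^{-j}$. Hölder's inequality with $s=q/8$ gives
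$$\mathbb E[F^2\mid S]\le2^{D/(8s)}\,s^jq^{-j}=4^{-j}.$$
So the average squared projection of the columns of $S$ on any subspace of dimension at most $r$ is at most $r4^{-j}\le1/2$. Property (a) requires at least $3/4$.

Every cluster therefore has fewer than $2^{15D/16}$ nodes. By the second fact, at least $1/16$ of the edges are cut. □

## Conclusions

Any graph on the columns of a matrix can be cut into clusters of low approximate rank, at a cost that we determined up to a factor $O(\sqrt{\log2q})$. Applied to the vectors of a semidefinite program, this gives a $\log^{3/4+o(1)}n$ approximation for the violated weight of unique games over any alphabet. We do not know whether the loss $\gamma$ is optimal. It balances the cost $\sqrt{q\log 2q}$ of reaching rank $r$ against the cost $\sqrt{\log r}$ of the final rounding, and Theorem 3 shows that the first cost cannot be substantially reduced for general matrices.
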